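\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Distribution-Free Confidence Regions for Support Vector Machines from Out-of-Bag Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct resampling confidence regions for support vector machines (SVMs) whose asymptotic level holds uniformly over all distributions, all convex Lipschitz loss functions, all bounded kernels, and all regularization parameters. The usual bootstrap ball has worst-case coverage zero over this class. In regular problems, the half-sample version of our region is to first order the bootstrap ellipsoid of the full sample. The proof rests on a sharp inequality for repeated hold-out sums, which requires no stability of the learning algorithm.
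\end{abstract}

\section{Introduction}

Much of the appeal of support vector machines comes from guarantees that need no assumption on the distribution of the data, see \cite{SC}. The theory of confidence statements for SVMs is far more restrictive. Hable \cite{Hable1,Hable2} obtained asymptotic normality and confidence sets, and Christmann and Hable \cite{CH} proved that Efron's bootstrap is consistent. These results concern a twice differentiable loss function, one fixed distribution, and a regularization parameter with a positive limit. They exclude the hinge, pinball, and $\epsilon$-insensitive losses, as well as the vanishing regularization parameters that make SVMs universally consistent. For the linear hinge-loss SVM, a limit law is known under conditions on the densities \cite{Koo}.

Sample splitting avoids limit laws of the estimator and is valid in great generality \cite{RvdV,WRB,KR}. The work closest to ours is that of Takatsu and Kuchibhotla \cite{TK}, who obtain honest confidence sets for general risk minimizers. Their sets have the right rate, but, as they point out, can be larger than the classical ones. Takatsu \cite{Takatsu} restores exact coverage in regular models by estimating a Hessian, still using a single split. Many splits can be combined by rules that allow arbitrary dependence \cite{MMB,GR}, and these rules are conservative. Sharper methods assume that the algorithm is stable \cite{Bayle} or that the combined statistic has a limit law \cite{GS}.

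This paper shows that one can have the generality of sample splitting together with the precision of the bootstrap. We fit an SVM to each of $N$ random half-samples. A replicate rejects a candidate function if a small step from the candidate towards the fitted SVM lowers the regularized risk on the unused half. Up to a small tolerance, our basic region consists of the functions that are not rejected by all $N$ replicates. Its worst-case coverage, taken over all distributions, convex Lipschitz losses, bounded kernels, and regularization parameters, converges to $N/(N+1)$. Thus 19 replicates give level $0.95$. In regular problems the same region is asymptotically the bootstrap ellipsoid based on $N$ replicates. No variance, density, or Hessian has to be estimated. The lower bound on the coverage also holds for Efron's bootstrap samples with their out-of-bag observations.

The main ingredient is Theorem~\ref{thm:holdout}. It states, for an arbitrary learning algorithm, that the proportion of splits with a nonnegative centred hold-out sum is asymptotically no more dispersed than a uniform random variable. Counting subsamples goes back to Hartigan \cite{Hartigan}, whose exact results, like those of \cite{Csaji}, require symmetric errors. Here an approximate symmetry has to be constructed. We borrow the tournament argument known from the jackknife+ \cite{Barber}, the device of conditioning on a larger sample \cite{SZ}, and the Lindeberg method for functions with small influences \cite{MOO}.

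Section~2 recalls SVMs and defines the regions. The results are stated in Section~3 and proved in Section~4.

\section{Support Vector Machines}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, $n\ge2$, be independent with distribution $P$ on $\cZ=\cX\times\mathcal{Y}$, where $\cX$ is a measurable space and $\mathcal{Y}\subset\R$. Let $k$ be a kernel on $\cX$ with reproducing kernel Hilbert space $H$, norm $\norm{\cdot}$, and feature map $\Phi(x)=k(\cdot,x)$. We write $z=(x,y)$ and $\mu g=\int g\,d\mu$. For a loss function $L:\cZ\times\R\to[0,\infty)$, a parameter $\lambda>0$, and a probability measure $\mu$, the regularized risk and the SVM are
\[
\cR_\mu(f)=\int\bigl(L(z,f(x))-L(z,0)\bigr)\,d\mu(z)+\lambda\norm{f}^2,
\qquad f_\mu=\arg\min_{f\in H}\cR_\mu(f).
\]
Subtracting $L(z,0)$ makes moment conditions unnecessary \cite{CVS}. Under Assumption~\ref{ass:basic} below, $f_\mu$ exists and
\begin{equation}\label{eq:strong}
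\cR_\mu(f)-\cR_\mu(f_\mu)\ge\lambda\norm{f-f_\mu}^2,\qquad f\in H.
\end{equation}
Let $L'(z,t;v)$ be the one-sided derivative of $L(z,\cdot)$ at $t$ in direction $v$. By dominated convergence, the one-sided derivative of $\cR_\mu$ at $f$ in direction $h$ is
\[
\cR_\mu'(f;h)=\int L'(z,f(x);h(x))\,d\mu(z)+2\lambda\ip{f}{h}.
\]
For $I\subset[n]:=\{1,\dots,n\}$, let $P_I$ be the empirical distribution of $(Z_i)_{i\in I}$, and put $\cR_I=\cR_{P_I}$ and $f_I=f_{P_I}$. The estimator is $\hat f=f_{[n]}$. As in \cite{Hable2,CH}, the target is $f_0=f_P$.

A \emph{replicate} is given by a vector $M=(M_1,\dots,M_n)$ of counts, independent of the data. We consider two schemes. In \emph{half-sampling}, $M$ is the indicator of a uniformly chosen subset of size $\lceil n/2\rceil$. In \emph{Efron's bootstrap}, $M$ is multinomial with $n$ trials and equal probabilities. The replicate SVM $f^*$ belongs to the measure $P^*=\sum_iM_i\delta_{Z_i}/\sum_iM_i$, and $B=\{i:M_i=0\}$ is the out-of-bag set.

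Fix positive numbers $a_n\to\infty$ with $a_n=o(\sqrt n)$; they may grow arbitrarily slowly. The replicate \emph{accepts} $f\in H$ if $B=\emptyset$ or
\begin{equation}\label{eq:accept}
\cR_B'(f;h)\ge-\frac{a_n}{|B|}\norm{h}\qquad\text{for } h=f^*-f .
\end{equation}
Draw $N$ independent replicates, with SVMs $f_1^*,\dots,f_N^*$, and define
\[
C_j=\{f\in H:\ \text{more than $j$ replicates accept } f\},\qquad j=0,\dots,N-1 .
\]
These regions need not be symmetric or convex. Once the $N$ SVMs are computed, checking a candidate requires no further optimization. The tolerance in \eqref{eq:accept} accounts for parts of $P$ that are too rare to appear in the sample. In the estimation of a mean, the analogue of the left-hand side of \eqref{eq:accept} is, up to a factor, the cross statistic of \cite{KR} before studentization.

\section{Validity and Size of the Confidence Regions}

Throughout, $N$ and $j$ are fixed. Where measurability is in doubt, an upper bound on a probability refers to outer probability and a lower bound to inner probability.

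\begin{assumption}\label{ass:basic}
The kernel $k$ is measurable, $H$ is separable, and $k(x,x)\le1$ for all $x$. The loss function $L$ is measurable, and $L(z,\cdot)$ is convex and Lipschitz with constant $1$ for every $z$.
\end{assumption}

The two constants are normalizations. The hinge, pinball, $\epsilon$-insensitive, Huber, and logistic losses are covered, and nothing is required of $P$. By a \emph{problem} we mean a choice of $\cZ$, $k$, $L$, $\lambda>0$, and $P$ that satisfies Assumption~\ref{ass:basic}. Our main result is the following.

\begin{theorem}\label{thm:valid}
For half-sampling and for Efron's bootstrap,
\[
\limsup_{n\to\infty}\ \sup_{\text{all problems}}\ \Pr(f_0\notin C_j)\le\frac{2j+1}{N+1}.
\]
\end{theorem}

In particular, the distribution, the dimension of $\cX$, the kernel width, and $\lambda$ may depend on $n$ in any deterministic way. We now compare $C_j$ with the bootstrap in problems where classical theory applies.

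\begin{assumption}\label{ass:regular}
The problem does not depend on $n$. For $P$-almost every $z$, the function $L(z,\cdot)$ has a derivative $L'(z,f_0(x))$ at $f_0(x)$, and the covariance operator $\Sigma$ of $L'(Z,f_0(X))\Phi(X)$ is not zero. There is a bounded self-adjoint operator $K$ with
\[
\cR_P(f_0+h)-\cR_P(f_0)=\tfrac12\ip{h}{Kh}+o(\norm{h}^2),\qquad h\to0 .
\]
\end{assumption}

The differentiability conditions hold for the Lipschitz losses covered by \cite{CH}, where $K$ is called $K_P$. They also hold for the pinball loss if $Y$ has a bounded conditional density that is continuous in $y$. By \eqref{eq:strong} we have $K\ge2\lambda$. Hence $\ip{f}{h}_K=\ip{f}{Kh}$ defines an equivalent norm $\norm{\cdot}_K$.

\begin{theorem}\label{thm:exact}
Use half-sampling and let Assumption~\ref{ass:regular} hold. Let $r_j$ be the $(j+1)$-th largest of the numbers $\norm{f_\nu^*-\hat f}_K$, $\nu=1,\dots,N$. For every $\varepsilon>0$, with probability tending to one,
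\begin{equation}\label{eq:sandwich}
\Bigl\{f:\norm{f-\hat f}_K\le r_j-\frac{\varepsilon}{\sqrt n}\Bigr\}\subset C_j\subset
\Bigl\{f:\norm{f-\hat f}_K\le r_j+\frac{\varepsilon}{\sqrt n}\Bigr\}.
\end{equation}
The $N+1$ elements $\sqrt n(\hat f-f_0)$ and $\sqrt n(f^*_\nu-\hat f)$ converge jointly in law to independent centred Gaussian elements with covariance $K^{-1}\Sigma K^{-1}$, and
\[
\Pr(f_0\notin C_j)\to\frac{j+1}{N+1}.
\]
\end{theorem}

In the setting of \cite{CH}, Efron's replicates have the same joint limit. So the ellipsoid in \eqref{eq:sandwich} has the same limit law as the ellipsoid calibrated by $N$ replicates of Efron's bootstrap. For $j=0$ the bounds of the two theorems meet, and half-sampling satisfies
\[
\lim_{n\to\infty}\ \inf_{\text{all problems}}\ \Pr(f_0\in C_0)=\frac{N}{N+1}.
\]
To reduce the Monte Carlo variation of the radius, one can take $N$ large and $(j+1)/(N+1)=\alpha$. The limiting error probability is then $\alpha$ in regular problems and less than $2\alpha$ in the worst case. We do not know whether the bound of Theorem~\ref{thm:valid} is sharp for $j\ge1$, and we make no claim about the speed of convergence in that theorem.

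Without regularity, the regions inherit the rates that localization gives for the SVM itself. Put $\cE(f)=\cR_P(f)-\cR_P(f_0)$ and $\ell_f(z)=L(z,f(x))-L(z,f_0(x))$.

\begin{theorem}\label{thm:size}
Use half-sampling in an arbitrary problem. Let $\Gamma>0$ satisfy
\begin{equation}\label{eq:modulus}
\Ex\sup_{\cE(f)\le r}|(P_{[m]}-P)\ell_f|\le\sqrt{r\Gamma}
\qquad\text{for all } r\ge\Gamma,\quad m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}.
\end{equation}
Then, for $t\ge1$, with probability at least $1-40N/\sqrt t$,
\[
\sup_{f\in C_0}\cE(f)\le\max\Bigl\{t\Gamma,\ \frac{324\,a_n^2}{\lambda n^2}\Bigr\}.
\]
The value $\Gamma=48/(\lambda n)$ always satisfies \eqref{eq:modulus}.
\end{theorem}

By \eqref{eq:strong}, the diameter of every $C_j\subset C_0$ is therefore $O_P(1/(\lambda\sqrt n))$, uniformly over all problems.

The sets $\{f(x):f\in C_j\}$, $x\in\cX$, form a simultaneous confidence band. For a single predicted value $f_0(x)$ we can do better. For each replicate let $f^{*,x}$ minimize $\cR_{P^*}(f)-f(x)/\sqrt n$, and put $v=\sqrt n(f^{*,x}-f^*)$. Define $C_j^x$ like $C_j$, but with $h=(f^*(x)-f(x))v$ in \eqref{eq:accept}. Let $\widetilde C$ be the region $C_0$ computed from a fixed number $\widetilde N$ of further replicates, and put
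\[
\mathcal I_j(x)=\{f(x):f\in C_j^x\cap\widetilde C\}.
\]

\begin{theorem}\label{thm:point}
For half-sampling,
\[
\limsup_{n\to\infty}\ \sup_{\text{all problems, all }x}\Pr\bigl(f_0(x)\notin\mathcal I_j(x)\bigr)\le\frac{2j+1}{N+1}+\frac1{\widetilde N+1}.
\]
Let Assumption~\ref{ass:regular} hold, fix $x$ and $\varepsilon>0$, and let $r_j(x)$ be the $(j+1)$-th largest of the numbers $|f_\nu^*(x)-\hat f(x)|$. With probability tending to one, all points of $\mathcal I_j(x)$ lie within distance $r_j(x)+\varepsilon/\sqrt n$ of $\hat f(x)$.
\end{theorem}

The usual bootstrap ball has no such uniform guarantee, even if $\lambda$ is fixed and the radius is multiplied by a large constant.

\begin{proposition}\label{prop:fail}
Consider the hinge loss, the linear kernel on the unit ball of $\ell_2$, and $\lambda=1/16$. For every $c\ge1$ there are $c'>0$ and distributions $P=P^{(n)}$ such that, for both resampling schemes,
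\[
\Pr\Bigl(\norm{\hat f-f_0}\ge c\max_{\nu\le N}\norm{f_\nu^*-\hat f}+\frac{c'}{\sqrt n}\Bigr)\to1 .
\]
\end{proposition}

Theorem~\ref{thm:valid} follows from the next result, which does not refer to SVMs. All objects in it except $\beta$, $N$, $j$, and $\alpha$ may depend on $n$.

\begin{theorem}\label{thm:holdout}
Let $Z_1,\dots,Z_n$ be independent with law $P$ on a measurable space, and let $M$ be a random element independent of them. Let $B=B(M)\subset[n]$ have a permutation invariant law, with $|B|/n\to\beta\in(0,1/2]$ in probability. Let a function $g\in L_3(P)$ and a number $t\ge0$ depend measurably on $M$ and $(Z_i)_{i\notin B}$ only. Suppose that, for positive constants $\eta=\eta_n\to0$,
\begin{equation}\label{eq:lyap}
Pg\ge0,\qquad |B|\,P|g-Pg|^3\le\eta s^3,\qquad\text{where } s=\max\bigl\{t,(|B|\operatorname{Var}_Pg)^{1/2}\bigr\}.
\end{equation}
Put $\cA=\{\sum_{i\in B}g(Z_i)\ge-t\}$ and $p_n=\Pr(\cA\mid Z_1,\dots,Z_n)$.
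\begin{enumerate}
\item[(i)] For every $\alpha\in[0,1]$, we have $\limsup_n\Ex(\alpha-p_n)_+\le\alpha^2/2$.
\item[(ii)] If $V$ counts the occurrences of $\cA$ for $N$ independent copies of $M$ and the same data, then $\limsup_n\Pr(V\le j)\le(2j+1)/(N+1)$.
\end{enumerate}
\end{theorem}

The moment condition in \eqref{eq:lyap} holds automatically if $\norm{g-Pg}_\infty\le\eta t$. For $t=0$ it is Lyapunov's condition for a single split. For example, let $g$ be the centred loss of a predictor fitted by any algorithm. Under this condition, the probability that all $N$ hold-out errors fall below the corresponding true risks is at most $1/(N+1)+o(1)$.

Neither the bound in (i) nor the range of $\beta$ can be improved. For fixed $P$ and a fixed, bounded, centred $g\ne0$, the limit law of $p_n$ is that of $F_0(G\sqrt{\beta/(1-\beta)})$, where $G$ is standard normal with distribution function $F_0$. This gives equality in (i) for $\beta=1/2$, and it violates (i) at $\alpha=1/2$ for $1/2<\beta<1$.

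\section{Proofs}

\subsection{Tools for the proofs}

We need the Hoeffding decomposition, see \cite[Chapter~8]{OD}. Equip $[q]^n$ with the uniform distribution, and let $\norm{\cdot}_r$ denote the $L_r$-norm. Let $E_i$ average over coordinate $i$, and put $D_i=1-E_i$. Every $F:[q]^n\to\R$ is the orthogonal sum of its components
\[
F_T=\prod_{i\in T}D_i\prod_{i\notin T}E_i\,F,\qquad T\subset[n],
\]
and $D_iF=\sum_{T\ni i}F_T$. Hence, for $I\subset[n]$ and $\rho\in(0,1)$,
\begin{gather}
\sum_{i\in I}\norm{D_iF}_2^2=\sum_T|T\cap I|\,\norm{F_T}_2^2,\qquad
\prod_{i\in I}(1-2D_i)F=\sum_T(-1)^{|T\cap I|}F_T,\label{eq:hoeff}\\
\sum_T\rho^{|T|}F_T=\prod_{i=1}^n\bigl(\rho+(1-\rho)E_i\bigr)F.\label{eq:noise}
\end{gather}
We say that $F$ has degree at most $d$ if $F_T=0$ whenever $|T|>d$.

\begin{theorem}[{hypercontractivity, \cite[Theorem 10.21]{OD}}]\label{thm:hyper}
There is a constant $c(q,d)$, independent of $n$, such that $\norm{F}_3^3\le c(q,d)\norm{F}_2^3$ for every $F:[q]^n\to\R$ of degree at most $d$.
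\end{theorem}

\begin{lemma}\label{lem:sets}
Let $B$ be as in Theorem~\ref{thm:holdout}, and let $T\subset[n]$ have $l$ elements. Then
\[
\Ex\frac1{1+|T\cap B|}\le\frac{2}{\beta(l+1)}+\Pr(|B|<\beta n/2).
\]
Moreover, $\Ex(-1)^{|T\cap B|}$ depends only on $l$ and $n$, and it tends to $(1-2\beta)^l\ge0$ for fixed $l\ge1$.
\end{lemma}

\begin{proof}
Given $|B|=m$, the variable $|T\cap B|$ is hypergeometric. By Vandermonde's identity, the conditional expectation of $1/(1+|T\cap B|)$ is
\[
\binom nl^{-1}\sum_{i\ge0}\frac1{m+1}\binom{m+1}{i+1}\binom{n-m}{l-i}\le\frac{n+1}{(m+1)(l+1)}.
\]
This gives the inequality. For fixed $l$, the law of $|T\cap B|$ tends to the binomial law with parameters $l$ and $\beta$, which gives the limit.
\end{proof}

\begin{lemma}\label{lem:contr}
Let $k$ satisfy Assumption~\ref{ass:basic}. Let $\omega:\cZ\times\R\to\R$ be measurable, with $\omega(z,0)=0$ and with $\omega(z,\cdot)$ Lipschitz on $[-r,r]$ with a measurable constant $\kappa(z)$. Put $\omega_h(z)=\omega(z,h(x))$. Then
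\[
\Ex\sup_{\norm h\le r}|(P_{[m]}-P)\omega_h|\le4r\,(P\kappa^2/m)^{1/2}.
\]
\end{lemma}

\begin{proof}
Note that $|h(x)|\le\norm h$. Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor $2$ and bound the left-hand side by $(4r/m)\,\Ex\norm{\sum_{i\le m}\epsilon_i\kappa(Z_i)\Phi(X_i)}$. The second moment of this norm is at most $mP\kappa^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holdout}}

A Gaussian model explains the idea. In that model the noise of the two halves is $G+G'$ and $G-G'$, where $G$ describes the data and its independent copy $G'$ describes the split. A hold-out sum is linear in $G-G'$, with coefficients depending on $G+G'$. It therefore changes sign when $G$ and $G'$ are exchanged. If a set has probability $\delta$, then with probability at least $\delta^2/2$ both $G$ and $G'$ lie in it and the sum is nonnegative.

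No Gaussian approximation of the data is available to us, so we need a substitute for this exchange. The proof has the following steps.
\begin{enumerate}
\item We reduce (i) to a lower bound for a smoothed version of $\cA$.
\item We pass to a finite product space and smooth the event $\{p_n<\alpha\}$.
\item We define a reflection which is asymptotically nonnegative on average over $B$.
\item We show that the reflection preserves laws asymptotically.
\item We combine these facts and obtain (i).
\item We deduce (ii).
\end{enumerate}

\emph{Step 1.} Put $\varphi=\one\{p_n<\alpha\}$, which is a function of the data alone. Then
\[
\Ex(\alpha-p_n)_+=\alpha\,\Ex\varphi-\Ex\varphi\one_{\cA}.
\]
Pass to a subsequence that attains the upper limit in (i) and along which $\Ex\varphi\to\delta$ and $\Ex\varphi\one_{\cA}\to\delta'$. Since $\alpha\delta-\delta^2/2\le\alpha^2/2$, it suffices to prove
\begin{equation}\label{eq:goal}
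\delta'\ge\delta^2/2 .
\end{equation}

For $i\in B$ put $\xi_i=(g(Z_i)-Pg)/s$, with $\xi_i=0$ if $s=0$, and let $S=\sum_{i\in B}\xi_i$. Given $M$ and $(Z_i)_{i\notin B}$, the $\xi_i$ are independent and centred. Their conditional variances sum to at most $1$, and their conditional absolute third moments sum to at most $\eta$.

Write $\bar y=\min\{1,\max\{0,y\}\}$. Fix $\gamma\in(0,1)$ and let $\chi(y)=\overline{(1+y/\gamma)/2}$. This function is Lipschitz with constant $1/(2\gamma)$, vanishes for $y\le-\gamma$, and satisfies $\chi(y)+\chi(-y)=1$.

If $s=0$, then $\cA$ occurs almost surely. If $s=t>0$, then $\cA\supset\{S\ge-1\}$. In both cases $\chi(S)\le\one_{\cA}$. If $s>t$, then $S$ has conditional variance $1$, and $\cA\supset\{S\ge0\}$ gives $\chi(S)\le\one_{\cA}+\one\{-\gamma<S<0\}$. By the Berry--Esseen theorem, the last event has conditional probability at most $\gamma+2\eta$. Thus
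\begin{equation}\label{eq:step1}
\limsup_n\Ex\varphi\chi(S)\le\delta'+\gamma .
\end{equation}

\emph{Step 2.} Fix integers $q\ge2$ and $d\ge1$ and a number $\rho\in(0,1)$. We realize the sample as $Z_i=W_{i,U_i}$. Here $W=(W_{il})_{i\le n,\,l\le q}$ has independent entries with law $P$, the vector $U$ is uniform on $[q]^n$, and $W$, $U$, $M$ are independent. For fixed $W$ and $M$, all our variables are functions of $U$. Components and norms refer to this dependence, while $\Ex$ integrates over everything. Define
\[
\psi^\circ=\sum_T\rho^{|T|}\varphi_T,\qquad\psi=\sum_{|T|\le d}\rho^{|T|}\varphi_T .
\]
These functions do not depend on $M$. By \eqref{eq:noise} and orthogonality,
\begin{equation}\label{eq:psi}
0\le\psi^\circ\le1,\qquad\norm\psi_2\le1,\qquad\norm{\psi-\psi^\circ}_2\le\rho^d .
\end{equation}

Put $F=\chi(S)$. For $i\in B$, the variable $S-\xi_i$ does not depend on $U_i$. Therefore
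\[
\norm{D_iF}_2\le\norm{\chi(S)-\chi(S-\xi_i)}_2\le\norm{\xi_i}_2/(2\gamma),
\]
and \eqref{eq:hoeff} yields
\[
\Ex\sum_T(1+|T\cap B|)\norm{F_T}_2^2\le1+\frac1{4\gamma^2}\le\frac2{\gamma^2}.
\]
We apply the Cauchy--Schwarz inequality, the independence of $B$ and $W$, Lemma~\ref{lem:sets}, and the bound $(1-\rho^l)^2\le l(1-\rho)$. Since $\sum_T\norm{\varphi_T}_2^2\le1$, we get
\[
\bigl|\Ex(\varphi-\psi^\circ)F\bigr|^2
\le\frac2{\gamma^2}\,\Ex\sum_T\frac{(1-\rho^{|T|})^2\norm{\varphi_T}_2^2}{1+|T\cap B|}
\le\frac{4(1-\rho)}{\gamma^2\beta}+o(1).
\]
Together with \eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
\limsup_n\Ex\psi^\circ\chi(S)\le\delta'+\gamma+\frac2\gamma\sqrt{\frac{1-\rho}\beta}.
\end{equation}

\emph{Step 3.} Put $\tau=\eta^{1/4}$ and $J=\{i:\norm{D_i\psi}_2^2>\tau\}$. This set depends only on $W$. By \eqref{eq:hoeff} we have $\sum_i\norm{D_i\psi}_2^2\le d$, so $|J|\le d/\tau$. We reflect the out-of-bag coordinates outside $J$:
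\[
\psi^\dagger=\prod_{i\in B\setminus J}(1-2D_i)\,\psi=\sum_{|T|\le d}(-1)^{|(T\setminus J)\cap B|}\psi_T .
\]
By orthogonality,
\[
\Ex(\psi\psi^\dagger\mid W)=\sum_{|T|\le d}\norm{\psi_T}_2^2\;\Ex\bigl((-1)^{|(T\setminus J)\cap B|}\bigm|W\bigr).
\]
The last factor equals $1$ if $T\subset J$, in particular if $T=\emptyset$. For all other $T$ it is at least $-o(1)$ by Lemma~\ref{lem:sets}, uniformly in $T$ and $W$. This is where $\beta\le1/2$ is used. As $\psi_\emptyset=\Ex(\varphi\mid W)$, Jensen's inequality gives
\begin{equation}\label{eq:step3}
\liminf_n\Ex\psi\psi^\dagger\ge\liminf_n\Ex\psi_\emptyset^2\ge\delta^2 .
\end{equation}

\emph{Step 4.} Put $S_0=\sum_{i\in B\setminus J}D_i\xi_i$. Then
\[
S-S_0=\sum_{i\in B}E_i\xi_i+\sum_{i\in B\cap J}D_i\xi_i .
\]
Given $M$ and $(Z_i)_{i\notin B}$, the first sum is an average of $q$ independent copies of $S$. Its second moment is thus at most $1/q$. For the second sum we use H\"older's inequality and $\Ex\sum_{i\in B}|D_i\xi_i|^3\le8\eta$. We obtain
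\begin{equation}\label{eq:SS0}
\Ex|S-S_0|\le q^{-1/2}+2(d/\tau)^{2/3}\eta^{1/3}=q^{-1/2}+o(1).
\end{equation}

Let $\Theta:\R^2\to\R$ be smooth with compact support. Apply the operators $1-2D_i$, $i\in B\setminus J$, one after another to both entries of the pair $(\psi,S_0)$. For $i\in B$, the term $D_i\xi_i$ depends on $U$ only through $U_i$ and the coordinates outside $B$. So the operator with index $i$ changes the sign of the $i$-th term of $S_0$ and leaves the other terms unchanged. The final pair is $(\psi^\dagger,-S_0)$.

Let $\Pi$ be the pair just before the operator with index $i$ is applied, and put $\Delta=(\Delta_1,\Delta_2)=D_i\Pi$. The operator turns $E_i\Pi+\Delta$ into $E_i\Pi-\Delta$. We expand $\Theta$ at $E_i\Pi$. The terms of orders zero and two cancel, and the terms of order one vanish under $E_i$. Hence
\[
\bigl|E_i\bigl(\Theta(E_i\Pi+\Delta)-\Theta(E_i\Pi-\Delta)\bigr)\bigr|\le c_\Theta\,E_i\bigl(|\Delta_1|^3+|\Delta_2|^3\bigr).
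\]
Here $\Delta_2=D_i\xi_i$. The components of $\Delta_1$ agree with those of $D_i\psi$ up to signs. Since $i\notin J$, Theorem~\ref{thm:hyper} gives $\norm{\Delta_1}_3^3\le c(q,d)\sqrt\tau\,\norm{D_i\psi}_2^2$. Summing over $i$ and integrating, we find
\begin{equation}\label{eq:step4}
\bigl|\Ex\Theta(\psi,S_0)-\Ex\Theta(\psi^\dagger,-S_0)\bigr|\le c_\Theta\bigl(c(q,d)\,d\sqrt\tau+8\eta\bigr)\to0 .
\end{equation}

\emph{Step 5.} By Theorem~\ref{thm:hyper}, the absolute third moments of $\psi$ and $\psi^\dagger$ are bounded in $n$. By \eqref{eq:SS0}, so is $\Ex|S_0|$. Along a further subsequence, $(\psi,\psi^\dagger,S_0)$ therefore converges in law to some $(A_1,A_2,G)$, and $\psi\psi^\dagger$ is uniformly integrable. From \eqref{eq:step3} and \eqref{eq:step4} we get
\[
\Ex A_1A_2\ge\delta^2,\qquad(A_1,G)\overset{d}{=}(A_2,-G).
\]
By \eqref{eq:psi} and Fatou's lemma, $\Ex A_1^2\le1$ and $\Ex(A_1-\bar A_1)^2\le\rho^{2d}$. The same bounds hold for $A_2$, so $\Ex\bar A_1\bar A_2\ge\delta^2-2\rho^d$. Moreover,
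\[
\bar A_1\bar A_2=\bar A_1\bar A_2\bigl(\chi(G)+\chi(-G)\bigr)\le\bar A_1\chi(G)+\bar A_2\chi(-G),
\]
and the two terms on the right have the same expectation. Consequently
\[
\frac{\delta^2}2-\rho^d\le\Ex\bar A_1\chi(G)=\lim_n\Ex\bar\psi\chi(S_0).
\]
Now use $|\bar\psi-\psi^\circ|\le|\psi-\psi^\circ|$, together with \eqref{eq:psi}, \eqref{eq:SS0}, and \eqref{eq:step2}. We arrive at
\[
\frac{\delta^2}2\le\delta'+\gamma+\frac2\gamma\sqrt{\frac{1-\rho}\beta}+2\rho^d+\frac1{2\gamma\sqrt q}.
\]
The numbers $\delta$ and $\delta'$ do not depend on $q,d,\rho,\gamma$. Letting $q,d\to\infty$, then $\rho\to1$, and finally $\gamma\to0$ proves \eqref{eq:goal}, and hence (i).

\emph{Step 6.} We use a convex comparison in the manner of \cite{Meng}. Given the data, $V$ is binomial with parameters $N$ and $p_n$. Let
\[
\Psi(p)=\sum_{l=0}^N(2j+1-l)_+\binom Nlp^l(1-p)^{N-l}.
\]
This is the Bernstein polynomial of a nonincreasing convex function, so it is nonincreasing and convex on $[0,1]$. Taylor's formula gives
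\[
\Psi(p)=\Psi(1)+|\Psi'(1)|(1-p)+\int_0^1\Psi''(\alpha)(\alpha-p)_+\,d\alpha .
\]
Since $\alpha^2/2=\int_0^1(\alpha-p)_+\,dp$, part (i) and the reverse Fatou lemma yield
\[
\limsup_n\Ex\Psi(p_n)\le\int_0^1\Psi(p)\,dp=\frac1{N+1}\sum_{l=0}^N(2j+1-l)_+\le\frac{(2j+1)(j+1)}{N+1}.
\]
Finally, $(j+1)\Pr(V\le j)\le\Ex(2j+1-V)_+=\Ex\Psi(p_n)$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

It suffices to consider an arbitrary sequence of problems. In both schemes $B$ has a permutation invariant law, and $|B|/n$ tends in probability to $1/2$ or to $1/e$, respectively. Put $h=f^*-f_0$ and
\[
g(z)=L'(z,f_0(x);h(x))+2\lambda\ip{f_0}h,\qquad t=a_n\norm h .
\]
Both depend only on $M$ and $(Z_i)_{i\notin B}$. Since $f_0$ minimizes $\cR_P$, we have $Pg=\cR_P'(f_0;h)\ge0$. Assumption~\ref{ass:basic} gives $\norm{g-Pg}_\infty\le2\norm h$, so \eqref{eq:lyap} holds with $\eta=2/a_n$. The event $\cA$ says that the replicate accepts $f_0$. Theorem~\ref{thm:holdout}(ii) now gives the assertion. \qed

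\subsection{Proofs of Theorems~\ref{thm:exact} and \ref{thm:point}}

We first expand the objective functions, then identify the set accepted by one replicate, and then derive the limit laws. The last step treats predicted values.

\emph{Step 1.} Put $\zeta(z)=L'(z,f_0(x))\Phi(x)+2\lambda f_0$. This function is bounded, and $P\zeta=0$ because $f_0$ is a minimizer. Let $I$ be $[n]$, the out-of-bag set $B$ of a replicate, or its complement $A$. Then $|I|\ge n/3$. Define
\[
Q_I(u)=n\bigl(\cR_I(f_0+u/\sqrt n)-\cR_I(f_0)\bigr),\qquad
\zeta_I=\sqrt n\,P_I\zeta=O_P(1),\qquad u_I=-K^{-1}\zeta_I .
\]
Fix $r>0$ and consider the remainder
\[
\omega(z,t)=L(z,f_0(x)+t)-L(z,f_0(x))-tL'(z,f_0(x)).
\]
Its Lipschitz constant $\kappa_n(z)$ on $|t|\le r/\sqrt n$ is at most $2$. It tends to zero for almost every $z$, because the one-sided derivatives of a convex function are continuous at each point of differentiability. Lemma~\ref{lem:contr} gives
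\[
n\,\Ex\sup_{\norm h\le r/\sqrt n}|(P_I-P)\omega_h|\le4r(3P\kappa_n^2)^{1/2}\to0 .
\]
With Assumption~\ref{ass:regular}, we conclude that
\begin{equation}\label{eq:quad}
\sup_{\norm u\le r}\bigl|Q_I(u)-\ip{\zeta_I}u-\tfrac12\norm u_K^2\bigr|=o_P(1)\qquad\text{for every } r>0 .
\end{equation}
Convexity of the loss also gives the global bound
\begin{equation}\label{eq:lower}
Q_I(u)\ge\ip{\zeta_I}u+\lambda\norm u^2 .
\end{equation}
The minimizer $\tilde u_I=\sqrt n(f_I-f_0)$ of $Q_I$ is $O_P(1)$ by \eqref{eq:lower}. Hence $\tilde u_I=u_I+o_P(1)$ by \eqref{eq:quad}. In particular,
\[
\hat u:=\sqrt n(\hat f-f_0)=\tfrac12(u_A+u_B)+o_P(1).
\]
For $t>0$, convexity shows that
\[
\frac{Q_I(u)-Q_I(u-tw)}t\le Q_I'(u;w)\le\frac{Q_I(u+tw)-Q_I(u)}t .
\]
Apply \eqref{eq:quad}, and let first $n\to\infty$ and then $t\to0$. This gives
\begin{equation}\label{eq:deriv}
\sup_{\norm u,\norm w\le r}\bigl|Q_I'(u;w)-\ip{u-u_I}w_K\bigr|=o_P(1)\qquad\text{for every } r>0 .
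\end{equation}

\emph{Step 2.} The replicate accepts $f=f_0+u/\sqrt n$ if and only if
\[
Q_B'(u;\tilde u_A-u)\ge-\epsilon_n\norm{\tilde u_A-u},\qquad\text{where }\epsilon_n=a_n\sqrt n/|B|\to0 .
\]
By convexity, this implies $Q_B(u)\le Q_B(\tilde u_A)+\epsilon_n\norm{\tilde u_A-u}$. Since $Q_B(\tilde u_A)=O_P(1)$, it follows from \eqref{eq:lower} that all accepted $u$ lie in a ball of radius $O_P(1)$ around zero. Uniformly on such balls, \eqref{eq:deriv} gives
\[
Q_B'(u;\tilde u_A-u)=\ip{u-u_B}{u_A-u}_K+o_P(1)=\norm{\tilde u_A-\hat u}_K^2-\norm{u-\hat u}_K^2+o_P(1).
\]
So, with probability tending to one, the accepted set lies between the two $\norm{\cdot}_K$-balls with centre $\hat f$ and radii $\norm{f^*-\hat f}_K\pm\varepsilon/\sqrt n$. A point lies in more than $j$ of $N$ concentric balls if and only if it lies in the $(j+1)$-th largest. This proves \eqref{eq:sandwich}.

\emph{Step 3.} Let $\sigma_{\nu i}=1$ if replicate $\nu$ uses observation $i$ and $\sigma_{\nu i}=-1$ otherwise, and put $\sigma_{0i}=1$. By Step~1, the $N+1$ elements in Theorem~\ref{thm:exact} equal
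\[
-K^{-1}n^{-1/2}\sum_{i=1}^n\sigma_{\nu i}\zeta(Z_i)+o_P(1),\qquad\nu=0,\dots,N .
\]
Group the indices $i$ by their $2^N$ sign patterns. The proportion of each group tends to $2^{-N}$ in probability. Conditionally on the signs, the central limit theorem in $H$ applies to the independent group sums. The $N+1$ sign functions are orthonormal under the uniform distribution on the patterns. Hence the limits are independent Gaussian elements with covariance $K^{-1}\Sigma K^{-1}$.

As $\Sigma\ne0$, their $K$-norms have a continuous distribution. The first of these norms is among the $j+1$ largest with probability $(j+1)/(N+1)$. Together with \eqref{eq:sandwich}, this proves Theorem~\ref{thm:exact}.

\emph{Step 4.} The proof of Theorem~\ref{thm:valid} applies to every direction $h$ that, for the candidate $f_0$, depends only on $M$ and $(Z_i)_{i\notin B}$. It therefore applies to $C_j^x$, and a union bound gives the first claim of Theorem~\ref{thm:point}.

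Under Assumption~\ref{ass:regular}, the element $\sqrt n(f^{*,x}-f_0)$ minimizes $Q_A(u)-u(x)$. So \eqref{eq:quad} and \eqref{eq:lower} give $v=K^{-1}\Phi(x)+o_P(1)$. By Step~2, the elements $u$ with $f_0+u/\sqrt n\in\widetilde C$ are uniformly $O_P(1)$. Uniformly for these $u$, \eqref{eq:deriv} yields
\begin{align*}
Q_B'\bigl(u;(\tilde u_A(x)-u(x))v\bigr)&=\bigl(u_A(x)-u(x)\bigr)\bigl(u(x)-u_B(x)\bigr)+o_P(1)\\
&=\bigl(\tilde u_A(x)-\hat u(x)\bigr)^2-\bigl(u(x)-\hat u(x)\bigr)^2+o_P(1).
\end{align*}
The tolerance is again $o_P(1)$, and the second claim follows as in Step~2. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

Put $r_0=t\Gamma$, and let $I$ be one of the $2N$ half-samples. We apply Markov's inequality and \eqref{eq:modulus} on the set $\{\cE\le r_0\}$ and on the shells $\{4^{l-1}r_0<\cE\le4^lr_0\}$, $l\ge1$. This shows that
\begin{equation}\label{eq:peel}
|(P_I-P)\ell_f|\le\tfrac14\max\{\cE(f),r_0\}\qquad\text{for all } f\in H,
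\end{equation}
except with probability at most $(4+16\sum_{l\ge1}2^{-l})/\sqrt t=20/\sqrt t$.

Suppose that \eqref{eq:peel} holds for all $2N$ half-samples. Since $\cR_I(f)-\cR_I(f_0)=\cE(f)+(P_I-P)\ell_f$, each replicate satisfies $\cE(f^*)\le r_0/4$. Let a replicate accept some $f$ with $\cE(f)>r_0$. Then \eqref{eq:peel}, convexity, and \eqref{eq:strong} give
\[
\tfrac14\cE(f)\le\cR_B(f)-\cR_B(f^*)\le-\cR_B'(f;f^*-f)\le\frac{3a_n}n\norm{f^*-f}\le\frac{9a_n}{2n}\sqrt{\frac{\cE(f)}\lambda}.
\]
Hence $\cE(f)\le324a_n^2/(\lambda n^2)$. Finally, $\cE(f)\le r$ implies $\norm{f-f_0}\le\sqrt{r/\lambda}$. So Lemma~\ref{lem:contr} bounds the left-hand side of \eqref{eq:modulus} by $4\sqrt{r/(\lambda m)}\le\sqrt{48r/(\lambda n)}$. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $e,e',e_1,e_2,\dots$ be orthonormal in $\ell_2$. Choose $\varepsilon\in(0,1/10]$ with $\sqrt{2\varepsilon}/3>c\varepsilon$, and put $\sigma=\varepsilon/n$ and $b=\sqrt{9\sigma/2}$. Let the random vector $w$ be of one of the types
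\[
\text{I: } w=e,\qquad\text{II: } w=(1-\sigma)e+be'\pm e_l,\qquad\text{III: } w=e-be',
\]
with probabilities $2/3$, $2/9$, and $1/9$. In type II, the sign and the index $l\in[n^3]$ are independent and uniform. Let $Y$ be an independent random sign and $X=Yw/2$, so that $\norm X\le1$.

Write $f=2\theta$. Up to a constant, the objective is $\int(1-\ip\theta w)_+\,d\mu+\norm\theta^2/4$. A vector $\theta$ with $\ip\theta w\le1$ on the support of $\mu$ is optimal if
\begin{equation}\label{eq:kkt}
\theta/2=\int\alpha(w)\,w\,d\mu
\end{equation}
for some function $\alpha$ with values in $[0,1]$ that equals $1$ wherever $\ip\theta w<1$.

For $\mu=P$ take $\theta_0=e+(\sigma/b)e'$, and note that $\sigma/b=2b/9$. Then $\ip{\theta_0}w$ equals $1$ on types I and II and $1-\sigma$ on type III. Condition \eqref{eq:kkt} holds with $\alpha=1$ on types II and III and $\alpha=1/4+\sigma/3$ on type I.

Now let $\mu$ be the empirical distribution or one of the $N$ replicate distributions. With probability tending to one, the observations of type II have distinct indices $l$, and all these measures satisfy $\mu(\mathrm I)\ge1/2$ and $\mu(\mathrm{III})\ge1/20$. On this event put $\theta=e+\sigma\sum(\pm e_l)$, where the sum runs over the $m$ support points of type II, with their signs. Then $\ip\theta w=1$ on the whole support.

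Every support point has mass at least $1/n$, and $m\sigma/2\le1/20$. We may therefore choose $\alpha$ such that the measure $\alpha\,d\mu$ gives mass $\sigma/2$ to each support point of type II, mass $m\sigma/2$ to type III, and mass $1/2-(2-\sigma)m\sigma/2$ to type I. Then \eqref{eq:kkt} holds, so $\theta$ is optimal.

None of these solutions has a component along $e'$. It follows that
\[
\norm{\hat f-f_0}\ge\frac{2\sigma}b=\frac{2\sqrt{2\varepsilon}}{3\sqrt n},\qquad
\max_{\nu\le N}\norm{f_\nu^*-\hat f}\le2\sigma\sqrt n=\frac{2\varepsilon}{\sqrt n}.
\]
The assertion holds with $c'=2(\sqrt{2\varepsilon}/3-c\varepsilon)$. \qed

\end{document}
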